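\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\appsec}[1]{\refstepcounter{section}\section*{Appendix \thesection: #1}}
\numberwithin{equation}{section}

\title{Asymptotically Minimax Kurtosis Tests of Ellipticity\\ under Unknown High-Dimensional Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All coordinates of an elliptical distribution have the same kurtosis, so the range of the marginal kurtoses measures departure from ellipticity. We characterize the best worst-case power against such departures at each null distribution, and construct a test that attains it asymptotically without knowing the covariance matrix or the radial law. For a prescribed level and power, the test needs no larger separation than an oracle who knows the null distribution completely. The elliptical laws covered are those with bounded standardized sixteenth moments and pairwise correlations bounded away from $\pm1$, in growing dimension with $\log p=o(n^{1/130})$. No sparsity or eigenvalue condition is imposed. The result rests on a general theorem on testing many means against alternatives separated in the maximum coordinate: under a fourth-moment condition, with comparable variances and similar dimension growth, an unknown covariance matrix costs no minimax power. We also show that the detectable kurtosis range has order $\sqrt{\log p/n}$ at every one of these elliptical laws. In the Gaussian limit, the recently proposed range test therefore always has the optimal rate, but we show that its efficiency can be arbitrarily small.
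\end{abstract}

\section{Introduction}

A centered random vector $X\in\R^p$ is elliptical if
\[
X\stackrel{d}{=}\xi\,\Sigma^{1/2}U,
\]
where $U$ is uniform on the unit sphere, $\xi\ge0$ is independent of $U$, and $\E\xi^2=p$. Many procedures for dimension reduction, screening and robust inference assume this model. We consider testing it from $n$ independent observations with law $P$, when $p$ may be much larger than $n$ and both $\Sigma$ and the law of $\xi$ are unknown.

Several tests now have guarantees in growing dimension. \citet{TL} use kernel embeddings, \citet{WL} compare two estimates of a common kurtosis, and \citet{ZF} test the independence of radius and direction. \citet{WYDG} start from the fact that
\[
\Delta(P)=\max_{j,l}(\kappa_j-\kappa_l),\qquad \kappa_j=\frac{\E X_j^4}{(\E X_j^2)^2},
\]
vanishes under ellipticity. They calibrate the sample range of the kurtoses by a multiplier bootstrap, for general correlation matrices and $\log p=o(n^{1/14})$, and give a sufficient condition for consistency. This settles the level of their test. It leaves open how small a value of $\Delta(P)$ can be detected at a given correlation matrix, and whether that limit can be reached when the matrix is unknown.

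The same questions arise for any test based on the largest of many estimated contrasts. Gaussian approximation gives valid critical values under essentially arbitrary dependence \citep{CCK13}, but the optimality theory is much narrower. Lower bounds are classical for independent coordinates \citep{IS,DJ}, and they show that maximum tests have the optimal rate in the worst case over covariance matrices \citep{CCK19}. Results under dependence use structure, such as decaying correlations \citep{HJ}, an estimable precision matrix \citep{CLX}, or equicorrelation \citep{KG}. For general alternative sets with known Gaussian noise there are geometric bounds \citep{ABDL,APV}, and tests that are optimal up to a logarithmic factor in sample size \citep{GJN}. We know of no earlier test that attains the exact minimax power at an unstructured, unknown covariance matrix when $p\gg n$.

In this paper, we construct such a test. The main results are as follows.
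\begin{enumerate}
\item Under the moment and nondegeneracy conditions (A.1)--(A.2) below, and for $\log p=o(n^{1/130})$, a single level-$\alpha$ test attains a prescribed power $1-\beta$ asymptotically at the exact separation needed by an oracle who knows the null law (Theorems~\ref{thm:upper} and~\ref{thm:local}). The covariance matrix may be singular, and the radial variable need not concentrate.
\item The oracle's power is also attainable in the general problem of testing many means against a large maximum coordinate, under the corresponding conditions on variances, fourth moments and dimension (Theorem~\ref{thm:means}).
\item For elliptical laws with bounded standardized sixteenth moments, the oracle separation has order $\sqrt{\log p/n}$ at \emph{every} correlation matrix whose off-diagonal entries are bounded away from $\pm1$ (Proposition~\ref{prop:rate}). In the Gaussian limit, the range test can need an arbitrarily large multiple of this separation (Proposition~\ref{prop:range}).
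\end{enumerate}

The difficulty is that the optimal test is a likelihood ratio test against a least favorable prior. That prior depends on the whole covariance matrix, which cannot be estimated in operator norm. We find it by an iteration in which each step uses only the covariances of finitely many linear combinations chosen at the previous step. These can be estimated from a fresh subsample. The iteration solves a nonconvex problem, but log-concavity of the acceptance probability turns approximate stationarity into a bound on the power over the whole alternative.

Section~\ref{sec:main} defines the benchmark and states the results for ellipticity. Section~\ref{sec:test} gives the procedure, the general theorem and the power comparisons. Section~\ref{sec:disc} discusses limitations. Proofs are in Appendices~A--E.

\textit{Notations}. Tests are $[0,1]$-valued rejection probabilities, and the level $\alpha\in(0,1)$ is fixed. We write $e_j$ for a standard basis vector, $\|\cdot\|_{L_q}$ for the $L^q$ norm of a random variable, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. The correlation matrix of $\Sigma$ is $R=(r_{jl})$, and $R^{\odot k}=(r_{jl}^k)$. Clipping a number at $\tau$ means projecting it onto $[-\tau,\tau]$. A supremum of error probabilities over the empty set is zero.

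\section{The oracle benchmark and its attainment}\label{sec:main}

Let $\Gamma$ be an $N\times N$ covariance matrix, and let $\E_m$ denote expectation for $Z\sim\mathcal N(m,\Gamma)$. For $\Delta\ge0$, the minimax type~II error with known $\Gamma$ is
\begin{equation}\label{eq:oracle}
\beta^*(\Gamma,\Delta)=\inf_{\phi:\ \E_0\phi\le\alpha}\ \ \sup_{m:\ \max_jm_j\ge\Delta}\E_m(1-\phi).
\end{equation}
Means outside the column space of $\Gamma$ can be detected without error, so they do not affect this value. The function $\beta^*$ decreases from $1-\alpha$ to $0$ as $\Delta$ grows. It is nondecreasing in $\Gamma$ in the positive semidefinite order, because noise can be added to the data. If $\min_j\Gamma_{jj}\ge\sigma^2$, then comparing the means $m$ and $m+x\Gamma e_j/\Gamma_{jj}$ in total variation gives
\begin{equation}\label{eq:lip}
\beta^*(\Gamma,\Delta)\le\beta^*(\Gamma,\Delta+x)+x/\sigma,\qquad x\ge0.
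\end{equation}

For a law $P$ with $0<\E X_j^2<\infty$, put $\tilde X_j=X_j/(\E X_j^2)^{1/2}$. The influence function of $\kappa_j$ is
\[
\psi_j=\tilde X_j^4-2\kappa_j\tilde X_j^2+\kappa_j.
\]
Let $\Gamma(P)$ be the covariance matrix of the $N=p(p-1)$ contrasts $\psi_j-\psi_l$, $j\ne l$. For $\beta\in(0,1-\alpha)$, the \emph{oracle separation} is
\[
\rho(P)=\min\{\Delta:\ \beta^*(\Gamma(P),\Delta)\le\beta\}.
\]
Let $\mathcal C(K,\sigma)$ be the class of laws satisfying
\begin{align}
&\Big\|\sum_ja_jX_j^k\Big\|_{L_4}\le K\Big\|\sum_ja_jX_j^k\Big\|_{L_2}<\infty,\qquad a\in\R^p,\quad k=2,4,\tag{A.1}\\
&\operatorname{var}(\psi_j-\psi_l)\ge\sigma^2,\qquad j\ne l.\tag{A.2}
\end{align}
On this class, \eqref{eq:lip} gives $\beta^*(\Gamma(P),\rho(P))=\beta$. For elliptical laws the two conditions follow from simpler ones.

\begin{lemma}\label{lem:ell}
Let $P$ be elliptical with positive marginal variances, and suppose that
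\begin{equation}\label{eq:ell}
\E\xi^{16}\le Bp^8,\qquad \max_{j\ne l}|r_{jl}|\le r_0<1.
\end{equation}
For $p\ge p_0(B,r_0)$, we have $P\in\mathcal C(K,\sigma)$ with $K=9B^{1/4}$ and $\sigma^2=24(1-r_0^4)$.
\end{lemma}

Condition \eqref{eq:ell} is part of the assumptions of \citet{WYDG}. Their conditions on the concentration of $\xi^2$ are not needed. For example, multivariate $t$ laws with a fixed number of degrees of freedom above sixteen are included.

\begin{theorem}\label{thm:upper}
Fix $K,\sigma>0$ and let $\log p=o(n^{1/130})$. There is a sequence $\eta_n\to0$ with the following property. For every $\beta\in(0,1)$ there is a test $\phi_n$, constructed from the data and $\alpha,\beta,K,\sigma$ alone, such that for all $P\in\mathcal C(K,\sigma)$:
\begin{enumerate}
\item[(i)] if $\Delta(P)=0$, and in particular if $P$ is elliptical, then $\E_P\phi_n\le\alpha$;
\item[(ii)] if $\beta^*(\Gamma(P),\sqrt n\,\Delta(P))\le\beta$, then $\E_P(1-\phi_n)\le\beta+\eta_n$.
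\end{enumerate}
\end{theorem}

For $\beta<1-\alpha$, the condition in (ii) is $\sqrt n\,\Delta(P)\ge\rho(P)$, with no extra constant. The next theorem shows that the guarantee cannot be improved at any null law. Define the local alternatives
\[
\mathcal A_n(P_0,\Delta)=\big\{P\ll P_0:\ |dP/dP_0-1|\le n^{-1/5},\ \ \sqrt n\,\Delta(P)\ge\Delta\big\}.
\]

\begin{theorem}\label{thm:local}
Fix $K,\sigma>0$ and $\beta\in(0,1-\alpha)$, and let $\log p=o(n^{1/130})$. The following hold uniformly over elliptical $P_0\in\mathcal C(K,\sigma)$.
\begin{enumerate}
\item[(i)] Every test with $\E_{P_0}\phi\le\alpha$, even one that depends on $P_0$, satisfies
\[
\sup_{P\in\mathcal A_n(P_0,\Delta)}\E_P(1-\phi)\ge\beta^*(\Gamma(P_0),\Delta)-o(1),
\]
uniformly in $\phi$ and $\Delta\ge0$. At $\Delta=\rho(P_0)$ the right side is $\beta-o(1)$.
\item[(ii)] There is a test $\phi_n$ not depending on $P_0$ such that $\E_{P_0}\phi_n\le\alpha$ and
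\[
\sup_{P\in\mathcal A_n(P_0,\rho(P_0))}\E_P(1-\phi_n)=\beta+o(1).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.}
The proofs have three parts. We first solve \eqref{eq:oracle} by an iteration that tolerates errors in the covariances it uses. We then implement the iteration on a vanishing fraction of the sample. Finally, we replace kurtosis contrasts by block $U$-statistics whose means are exactly zero under the null. Exact centering matters because the optimal test may use linear combinations with very large coefficients, for which a coordinatewise bound on a linearization error is not enough.

\section{Test procedure and its validity}\label{sec:test}

\subsection{Testing many means}

\begin{theorem}\label{thm:means}
Fix $\sigma\in(0,1]$. There is a function $\eta(D)$, depending only on $\alpha,\sigma$ and tending to zero as $D\to\infty$, with the following property. Let
\[
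n\ge D^{125},\qquad \log(N+1)\le D,\qquad \beta\in(0,1).
\]
There is a test $\phi$ based on i.i.d.\ vectors $Y_1,\dots,Y_n\in\R^N$ such that, for every law with mean $\mu$ and covariance $\Gamma$ satisfying
\begin{equation}\label{eq:class}
\sigma^2\le\Gamma_{jj}\le\sigma^{-2}\quad(j\le N),\qquad
\|a^\top(Y_1-\mu)\|_{L_4}\le D^2(a^\top\Gamma a)^{1/2}\quad(a\in\R^N),
\end{equation}
we have $\E\phi\le\alpha$ if $\mu=0$, and
\[
\E(1-\phi)\le\beta+\eta(D)\qquad\text{if }\ \max_j\mu_j\ge0\ \text{ and }\ \beta^*\big(\Gamma,\sqrt n\max_j\mu_j\big)\le\beta.
\]
\end{theorem}

Since $\Gamma$ may be singular, the coordinates can be any list of linear contrasts of the original data. The theorem therefore covers two-sided maxima, ranges and scans over prescribed subsets.

\medskip
\noindent\textbf{Remark.}
It matters that the alternative restricts only the largest mean. If exactly one mean is required to be nonzero, the analogous statement is false. Take Gaussian data with $n=o(N)$ and $\Gamma=I-(1-N^{-6})vv^\top$, where $v$ is uniform on the sphere. With probability tending to one, $\min_j|v_j|\ge N^{-2}$. An oracle then detects every $\mu=e_j/\sqrt n$ with vanishing errors by projecting on $v$. On the other hand, after averaging over $v$, the law of $(Y_i-\mu)_{i\le n}$ has chi-square divergence at most
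\[
\E\{1-(v^\top v')^2\}^{-n/2}-1\to0
\]
from its law under $\Gamma=I$, where $v'$ is an independent copy of $v$. Under $\Gamma=I$ this family of alternatives is asymptotically undetectable.

\subsection{The procedure}

After rescaling and renaming $\sigma$, assume $\sigma^2\le\Gamma_{jj}\le1$. For $a,b\in\R^N$ write
\[
\ip ab=a^\top\Gamma b,\qquad |a|=\ip aa^{1/2},\qquad \bar e_j=e_j/|e_j|.
\]
Fix $\eps\in(0,1/10)$ and a trial separation $\Delta\in[0,\sigma D/2]$. Put
\[
s=D^{-6},\qquad\gamma=D^{-10},\qquad\delta=D^{-12},\qquad L=\lceil D^{12}\rceil.
\]
For each $j$ we keep a candidate least favorable mean $\Gamma a_j$, with $a_j$ close to the cylinder
\[
C_j=\big\{a:\ \Delta/|e_j|\le\ip a{\bar e_j}\le D,\ \ |a_\perp|\le D\big\},\qquad a_\perp=a-\ip a{\bar e_j}\bar e_j.
\]
The projection $\Pi_j$ onto $C_j$ moves $\ip a{\bar e_j}$ to the nearest point of $[\Delta/|e_j|,D]$ and multiplies $a_\perp$ by $D/\max(D,|a_\perp|)$.

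Given $a_1,\dots,a_N$ and a probability vector $(w_0,\dots,w_N)$, define
\begin{equation}\label{eq:F}
x(Z)=\frac{\sum_{j=1}^Nw_j\exp(a_j^\top Z-|a_j|^2/2)}{w_0+\eps},\qquad
F(Z)=(1+\eps)\log\{1+x(Z)^{1/\eps}\}.
\end{equation}
Accepting with probability $e^{-F(Z)}$ is a smoothed likelihood ratio test. Put
\[
A(m)=\E_me^{-F(Z)},\qquad A_0=A(0),\qquad A_j=A(\Gamma a_j),\qquad g_j=(\nabla\log A)(\Gamma a_j).
\]
Algorithm~\ref{alg} moves each candidate toward higher acceptance probability. It also raises the weights of hypotheses whose error is not yet certified to be small. A superscript $k$ denotes the round. A \emph{run} is any sequence that satisfies the stated tolerances.

\begin{algorithm}[ht]
\caption{A run at separation $\Delta$}\label{alg}
\begin{algorithmic}[1]
\State Let $w^1$ be uniform on $\{0,\dots,N\}$. Let $a_j^1=\lambda_je_j$, where $\lambda_j$ is within $\delta$ of $\Delta/\Gamma_{jj}$.
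\For{$k=1,\dots,L$}
\State For $j\ge1$, put $b_j^k=\Pi_j(a_j^k+sg_j^k)$ and take
\[
a_j^{k+1}=b_j^k+\vartheta_{j0}e_j+\sum_{l=1}^N\vartheta_{jl}a_l^k,\qquad\text{where }\sum_{l=0}^N|\vartheta_{jl}|\le\delta.
\]
\State Put $u_j^k=(a_j^{k+1}-a_j^k)/s$ and take $d_j^k$ with $|u_j^k|<d_j^k\le|u_j^k|+\delta$.
\State For $j\ge0$, take $\hat A_j^k\in[0,1]$ within $\delta$ of $A_j^k$. Define the costs
\[
c_0^k=1-\hat A_0^k-\alpha,\qquad c_j^k=\min\big[1,\ \hat A_j^k\{1+D^3(d_j^k)^2\}\big]-\beta\quad(j\ge1).
\]
\State Set $w_j^{k+1}\propto w_j^k\exp(\gamma c_j^k)$ for $0\le j\le N$.
\EndFor
\State The run \emph{succeeds} if $\max_{0\le j\le N}L^{-1}\sum_kc_j^k\le6\eps$.
\end{algorithmic}
\end{algorithm}

Let $\mathcal U$ consist of all the vectors $a_j^k$ $(k\le L+1)$, $Du_j^k/d_j^k$ $(k\le L)$ and $De_j$. The test associated with the run rejects if
\begin{equation}\label{eq:cut}
\max_{u\in\mathcal U}|u^\top Z|>\sigma D^2/8.
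\end{equation}
Otherwise it accepts with probability
\begin{equation}\label{eq:h}
h(Z)=\Big\{\frac1L\sum_{k=1}^Le^{-F^k(Z)}\Big\}\exp\{-\eps^3\bar F(Z)\},\qquad \bar F=\frac1L\sum_{k=1}^LF^k.
\end{equation}

\begin{prop}\label{prop:run}
Let $D\ge D_0(\eps,\sigma)$, $\log(N+1)\le D$ and $\beta\in[0,1]$. Every run has the following properties.
\begin{enumerate}
\item[(i)] Suppose that for each $(b_1,\dots,b_N)\in\prod_jC_j$ some level-$\alpha$ test has $\max_j\E_{\Gamma b_j}(1-\phi)\le\beta+2\eps$. Then the run succeeds.
\item[(ii)] If the run succeeds, its test has level at most $\alpha+9\eps$ in the Gaussian model, and type~II error at most $\beta+9\eps$ at every $m\in\R^N$ with $\max_jm_j\ge\Delta$.
\end{enumerate}
\end{prop}

To apply this to data, we compute each round from covariances estimated on a fresh batch, and keep the smallest successful $\Delta$ on a grid. We then replace each $u^\top Z$ by a clipped normalized sum over the remaining observations. Appendix~B gives the details.

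\medskip
\noindent\textbf{Remark.}
Iterative approximation of least favorable priors is familiar in low-dimensional problems; see \citet{EMW}. The two updates above are multiplicative weights \citep{FS} and projected online gradient ascent \citep{Zin}, and the role of convex acceptance regions goes back to \citet{Bir}. Two further devices are needed here. Rule \eqref{eq:cut} extends a bound from the cylinders to the unbounded alternative. The second factor in \eqref{eq:h} handles candidates at which the acceptance probability is so small that the Bayes risk gives no control of the gradient.

\subsection{Power analysis}

We now evaluate the oracle separation. An upper bound of order $\sqrt{\log p}$ follows from the union bound. The content of the next result is that no correlation structure satisfying \eqref{eq:ell} improves this order, even when it is known.

\begin{prop}\label{prop:rate}
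Fix $\beta\in(0,1-\alpha)$, $B$ and $r_0<1$. For all sufficiently large $p$, every elliptical $P_0$ with positive marginal variances that satisfies \eqref{eq:ell} has
\[
c(1-r_0)^4\sqrt{\log p}\le\rho(P_0)\le C\sqrt{\log p},
\]
where $c>0$ is absolute and $C$ depends only on $B$. In the Gaussian experiment \eqref{eq:oracle} with covariance $\Gamma(P_0)$, the level-$\alpha$ range test has power at least $1-\beta$ at separation $C\sqrt{\log p}$.
\end{prop}

Here the range test rejects for large values of the largest contrast. It is the Gaussian limit of the test of \citet{WYDG}. Its rate is optimal, but its constant need not be.

\begin{prop}\label{prop:range}
Fix $r\in(0,1)$ and $\beta\in(0,1-\alpha)$, and put $\sigma_1^2=1-r^4$ and $\sigma_2^2=1-r^4-4r^3(1-r)$. There are Gaussian laws $P_0$ on $\R^p$ with $\max_{j\ne l}|r_{jl}|\to r$ such that
\[
\rho(P_0)\le\{1+o(1)\}\,\sigma_2\sqrt{192\log p}.
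\]
For every fixed $\eta\in(0,1)$, the level-$\alpha$ range test in the corresponding Gaussian experiment has worst-case power at most $\alpha+o(1)$ at separation $(1-\eta)\sigma_1\sqrt{192\log p}$.
\end{prop}

Squared separation is proportional to sample size. The ratio $\sigma_1^2/\sigma_2^2$ exceeds $6.5$ at $r=0.9$ and tends to infinity as $r\to1$.

\section{Discussion}\label{sec:disc}

Under (A.1)--(A.2) and $\log p=o(n^{1/130})$, the unknown covariance matrix and radial law cause no asymptotic loss of minimax power against heterogeneous kurtosis. The argument does not estimate the covariance matrix in operator norm, and Theorem~\ref{thm:means} makes it available for other maximum-type problems.

The result has three limitations. Optimality refers to alternatives separated in kurtosis range and to the prescribed pair $(\alpha,\beta)$; the test is not omnibus. The exponent $1/130$ comes from crude bounds and is smaller than the exponent $1/14$ under which \citet{WYDG} prove validity. Finally, the procedure is randomized and its constants are far too large for practice, so we report no numerical study. A practical procedure with the same guarantee, and the largest dimension in which such a guarantee is possible, remain to be found.

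\appendix
\renewcommand{\theequation}{\thesection\arabic{equation}}

\appsec{Proof of Proposition~\ref{prop:run} and two consequences}

In the proof of the proposition, constants depend only on $\eps$ and $\sigma$, and $o(1)$ refers to $D\to\infty$.

\medskip\noindent\textit{Step 1: bounds for one round.}
Points of $C_j$ have norm at most $\sqrt2D$. By induction, $|a_j^k|\le2D$ and $a_j^k$ is within $2\delta D$ of $C_j$. Regard $F$ as a function of the variables $z_l=a_l^\top Z-|a_l|^2/2$. Then
\begin{equation}\label{eq:q}
g_j=-\sum_lq_{jl}a_l,\qquad q_{jl}=\frac{\E_{\Gamma a_j}(e^{-F}\partial_lF)}{A_j}\ge0,\qquad\sum_lq_{jl}\le\frac2\eps.
\end{equation}
Fix $j,k$, omit these indices, and put $v=(b-a)/s$. Projection is nonexpansive, so
\[
|g|+|v|+|u|=O(D),\qquad|u-v|\le2\delta D/s=2D^{-5}.
\]
Choose $a'\in C_j$ within $2\delta D$ of $a$. The projection inequality $\ip{g-v}{a'-b}\le0$ gives $s\ip{g-v}v\ge-O(\delta D^2)$. Hence
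\begin{equation}\label{eq:ascent}
\ip{g_j^k}{u_j^k}\ge(d_j^k)^2-O(D^{-4}).
\end{equation}

\medskip\noindent\textit{Step 2: a potential.}
Let $\Psi(x)=x(1+x^{1/\eps})^{-\eps}$. Then $\Psi'(x(Z))=e^{-F(Z)}$ and $|x\Psi''(x)|\le2/\eps$. Write $\bar w=w_0+\eps$ and $M=\sum_{j\ge1}w_je^{z_j}$, and define
\[
\mathcal B(w,a)=\bar w\,\E_0\Psi(M/\bar w)=\E_0\big(\bar w^{-1/\eps}+M^{-1/\eps}\big)^{-\eps}\in[0,1].
\]
Along a path $a_j+ty_j$, put $\zeta_j=y_j^\top Z-\ip{a_j+ty_j}{y_j}$. Differentiation in $t$ gives
\[
M'=\sum_jw_je^{z_j}\zeta_j,\qquad M''=\sum_jw_je^{z_j}(\zeta_j^2-|y_j|^2),\qquad (M')^2\le M\sum_jw_je^{z_j}\zeta_j^2.
\]
The first derivative of $\mathcal B$ at $t=0$ is $\sum_jw_jA_j\ip{g_j}{y_j}$. Since $\E_0(e^{z_j}\zeta_j^2)=|y_j|^2$, its second derivative is at least $-(3/\eps)\sum_jw_j|y_j|^2$ for every $t$.

The function $\mathcal B$ is increasing and homogeneous of degree one in $(\bar w,w_1,\dots,w_N)$. A weight update multiplies these arguments by factors in $[e^{-2\gamma},e^{2\gamma}]$, and so changes $\mathcal B$ by $O(\gamma)$. Take $y_j=su_j^k$, and use \eqref{eq:ascent} and $s^2D^2=\gamma=sD^{-4}$. This gives
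\[
\mathcal B(w^{k+1},a^{k+1})-\mathcal B(w^k,a^k)\ge s\sum_{j\ge1}w_j^kA_j^k(d_j^k)^2-O(sD^{-4}).
\]
Summing over $k$,
\begin{equation}\label{eq:stationary}
\frac1L\sum_k\sum_{j\ge1}w_j^kA_j^k(d_j^k)^2=O(D^{-4}).
\end{equation}

\medskip\noindent\textit{Step 3: proof of (i).}
For all $x\ge0$,
\[
1-\Psi'(x)+x\Psi'(x)\le\min(1,x)+\eps.
\]
This follows from $t^{1/\eps}(1-t)\le\eps/(1+\eps)$ on $[0,1]$, with $t=x$ if $x\le1$ and $t=1/x$ otherwise. Thus in each round
\[
w_0(1-A_0)+\sum_{j\ge1}w_jA_j\le\E_0\min(\bar w,M)+2\eps.
\]
The first term on the right is the minimum over tests of $\bar w\E_0\phi+\sum_jw_j\E_{\Gamma a_j}(1-\phi)$. Apply the hypothesis of (i) to points of $C_j$ within $2\delta D$ of the $a_j$. The right side is then at most $w_0\alpha+(1-w_0)\beta+5\eps+o(1)$. Together with \eqref{eq:stationary}, this yields
\[
\frac1L\sum_k\sum_{j\ge0}w_j^kc_j^k\le5\eps+o(1).
\]
The costs lie in $[-1,1]$. Applying $e^t\le1+t+t^2$ to the sum of the unnormalized weights gives, for every $j$,
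\[
\frac1L\sum_kc_j^k\le\frac1L\sum_k\sum_{l\ge0}w_l^kc_l^k+\gamma+\frac{\log(N+1)}{\gamma L}.
\]
The last two terms are $o(1)$, so the run succeeds.

\medskip\noindent\textit{Step 4: the level.}
The set $\mathcal U$ has at most $N(2L+2)$ elements, each of norm at most $2D$. For every $m$,
\begin{equation}\label{eq:union}
\mathbb P_m\Big\{\max_{u\in\mathcal U}|u^\top(Z-m)|\ge\sigma D^2/8\Big\}\le2N(2L+2)e^{-\sigma^2D^2/512}=o(1).
\end{equation}
Also $\E_0F^k\le(1+\eps)\eps^{-1}\E_0x^k(Z)\le2\eps^{-2}$. For a successful run, therefore,
\begin{equation}\label{eq:level}
\E_0(1-h)\le\frac1L\sum_k(1-A_0^k)+\eps^3\E_0\bar F\le\alpha+8\eps+o(1).
\end{equation}

\medskip\noindent\textit{Step 5: the power.}
Let $m_j\ge\Delta$. By \eqref{eq:union}, rule \eqref{eq:cut} rejects with probability $1-o(1)$ unless
\begin{equation}\label{eq:adm}
|u^\top m|\le\sigma D^2/4\qquad\text{for all }u\in\mathcal U.
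\end{equation}
Assume \eqref{eq:adm}. In the notation of Step~1, we claim that
\begin{equation}\label{eq:proj}
(g-v)^\top(m-\Gamma b)\le0.
\end{equation}
Put $t=\ip{a+sg}{\bar e_j}$ and $t_*=\ip b{\bar e_j}$. By the definition of $\Pi_j$,
\[
s(g-v)=(t-t_*)\bar e_j+\lambda b_\perp,
\]
where $\lambda\ge0$, and $\lambda>0$ only if $|b_\perp|=D$. Hence
\[
s(g-v)^\top(m-\Gamma b)=(t-t_*)(\bar e_j^\top m-t_*)+\lambda(b_\perp^\top m-D^2).
\]
The first term is nonpositive because $\bar e_j^\top m\in[\Delta/|e_j|,D/4]$. By \eqref{eq:adm} and the tolerance on $a_j^{k+1}-b_j^k$, we have $|b^\top m|\le D^2/2$. Thus $b_\perp^\top m\le3D^2/4$, and the second term is nonpositive as well. This proves \eqref{eq:proj}.

The function $F^k$ is convex in $Z$, being an increasing convex function of a log-sum-exp. By the theorem of \citet{Pre} that marginals of log-concave functions are log-concave, $A^k$ is log-concave on $\R^N$. Combining its tangent inequality with \eqref{eq:proj}, we obtain
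\begin{align}
\log A^k(m)-\log A_j^k&\le g^\top(m-\Gamma a)\le v^\top(m-\Gamma b)+s\ip gv\notag\\
&=(u_j^k)^\top(m-\Gamma a_j^{k+1})+O(D^{-4}).\label{eq:cert}
\end{align}
The last step uses Step~1 and $|(u-v)^\top m|\le\delta D^2/s$. Put $\iota=\eps^{1/\eps^4}$ and consider two cases.

\emph{Case 1: $A_j^k<\iota$ for at least $\eps L$ rounds.} Let $H_k=m^\top a_j^k-|a_j^k|^2/2=O(D^2)$. Then
\[
s(u_j^k)^\top(m-\Gamma a_j^{k+1})\le H_{k+1}-H_k,
\]
so the average over $k$ of the right side of \eqref{eq:cert} is at most $o(1)$. H\"older's inequality gives
\[
\E_me^{-\bar F}\le\prod_kA^k(m)^{1/L}\le\iota^\eps e^{o(1)}.
\]
By Jensen's inequality, $\E_mh\le(\E_me^{-\bar F})^{\eps^3}\le\eps+o(1)$.

\emph{Case 2: $A_j^k<\iota$ for fewer than $\eps L$ rounds.} Consider a round with $A_j^k\ge\iota$. If $c_j^k+\beta=1$, then trivially $A^k(m)\le c_j^k+\beta$. Otherwise $d_j^k=O(D^{-3/2})$. Applying \eqref{eq:adm} to $Du_j^k/d_j^k$ bounds the right side of \eqref{eq:cert} by $3Dd_j^k+o(1)=o(1)$. Hence $A^k(m)\le A_j^k+o(1)\le c_j^k+\beta+o(1)$. Averaging over rounds, we find in both cases that
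\begin{equation}\label{eq:power}
\E_mh\le\beta+7\eps+o(1).
\end{equation}
This proves (ii). \hfill$\square$

\medskip
In the next two lemmas, $D\to\infty$, $\log(N+1)\le D$, and the diagonal entries of all covariance matrices lie between fixed positive constants. The error terms are uniform. By the union bound,
\begin{equation}\label{eq:bonf}
\beta^*(\Gamma,\Delta)=o(1)\qquad\text{for }\Delta\ge D^{3/4}/2.
\end{equation}

\begin{lemma}\label{lem:lfp}
For $0\le\Delta\le D^{3/4}$ there are $a_1,\dots,a_N$ with $(\Gamma a_j)_j\ge\Delta$ and $|a_j|\le2D$ such that every level-$\alpha$ test has
\[
\max_j\E_{\Gamma a_j}(1-\phi)\ge\beta^*(\Gamma,\Delta)-o(1).
\]
\end{lemma}

\noindent\textit{Proof.}
Rescale so that $\Gamma_{jj}\le1$. Let $\beta$ be the supremum over $(a_j)\in\prod_jC_j$ of the level-$\alpha$ minimax error against the $N$ means $\Gamma a_j$. Proposition~\ref{prop:run} gives a test with errors at most $\alpha+9\eps$ and $\beta+9\eps$ against the whole alternative. Multiplying it by $\alpha/(\alpha+9\eps)$ shows that $\beta^*(\Gamma,\Delta)\le\beta+9\eps+9\eps/\alpha$. Since $\eps$ is arbitrary, the lemma follows. \hfill$\square$

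\medskip
Suppose that $\Gamma$ is the Gram matrix of vectors $W_j$ in a Hilbert space. Observing $\mathcal N(\Gamma a,\Gamma)$ is then equivalent to observing standard Gaussian noise on that space with drift $\sum_ja_jW_j$. Indeed, the components orthogonal to the $W_j$ are pure noise and can be simulated.

\begin{lemma}\label{lem:stable}
Let $\Gamma$ and $\Gamma'$ be the Gram matrices of $(W_j)\subset\mathcal H$ and $(W_j')\subset\mathcal H'$. Suppose that a linear contraction $T:\mathcal H\to\mathcal H'$ satisfies $\max_j\|TW_j-W_j'\|=o(1/D)$. Then $\beta^*(\Gamma',\Delta)\le\beta^*(\Gamma,\Delta)+o(1)$ for all $\Delta\ge0$.
\end{lemma}

\noindent\textit{Proof.}
By \eqref{eq:bonf} we may assume $\Delta\le D^{3/4}$. Lemma~\ref{lem:lfp} gives nearly least favorable drifts $\theta_j\in\mathcal H'$ of norm at most $2D$. Evaluate the observation in $\mathcal H'$ at the vectors $TW_l$. The result has covariance at most $\Gamma$, and adding independent Gaussian noise makes its covariance exactly $\Gamma$. Its mean is zero under the null, and its $j$th mean is at least $\Delta-o(1)$ under $\theta_j$. Apply a nearly optimal test for $\Gamma$, and use \eqref{eq:lip}. \hfill$\square$

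\appsec{Proof of Theorem~\ref{thm:means}}

Call a $C^3$ function $f:\R^M\to\R$ \emph{regular} if $\sum_{i,j}|\partial_i\partial_jf|\le C$ and there are probability vectors $q(z)$ such that, for all $z,v$,
\[
q_j(z+v)\le e^{2\|v\|_\infty}q_j(z),\qquad|\partial_v^rf(z)|\le C\sum_jq_j(z)|v_j|^r\quad(r=1,2,3).
\]
The derivatives of $S(z)=\log\sum_jw_je^{z_j}$ are cumulants under $q_j(z)\propto w_je^{z_j}$. Thus $S$ is regular, and the sums of its absolute partial derivatives of orders one to three are bounded. The same holds after composition with a function whose first three derivatives are bounded. This applies to $F^k$ and $e^{-F^k}$. The product rule and H\"older's inequality then show that $h$ in \eqref{eq:h} is a regular function of all the variables $z_j^k$, with weights $q_j^k/L$. The constants depend only on $\eps$.

The following version of Lindeberg's argument is in the style of \citet{Cha} and \citet{CCK13}.

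\begin{lemma}\label{lem:lind}
Let $V_1,\dots,V_n$ be i.i.d.\ in $\R^M$ with
\[
\|V_1-\E V_1\|_\infty\le1,\qquad\max_j\|V_{1j}-\E V_{1j}\|_{L_4}\le B/\sqrt n,\qquad B^2\log(2M)\le n.
\]
If $f$ is regular and $G\sim\mathcal N(m',\Gamma')$, then
\[
\Big|\E f\Big(\sum_iV_i\Big)-\E f(G)\Big|\le C\big\{B^3n^{-1/2}+\|n\E V_1-m'\|_\infty+\|n\operatorname{cov}(V_1)-\Gamma'\|_\infty\big\}.
\]
\end{lemma}

\noindent\textit{Proof.}
Replace the centered summands one at a time by Gaussian vectors with the same covariance. The Taylor terms of orders one and two cancel. For a centered summand $V$ of either kind, the remainder is at most $Ce^{2\|V\|_\infty}\sum_jq_j(z)|V_j|^3$, where $z$ is independent of $V$. In both cases $\|e^{2\|V\|_\infty}\|_{L_4}\le C$; for Gaussian $V$ this uses $B^2\log(2M)\le n$. By H\"older's inequality, each remainder has expectation $O(B^3n^{-3/2})$.

It remains to compare two Gaussian laws. When the mean $m_t$ and covariance $\Gamma_t$ are interpolated linearly,
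\begin{equation}\label{eq:interp}
\frac d{dt}\E f=\sum_j\dot m_{t,j}\,\E\partial_jf+\frac12\sum_{i,j}\dot\Gamma_{t,ij}\,\E\partial_i\partial_jf.
\end{equation}
Integration completes the proof. \hfill$\square$

\medskip
We now prove the theorem. For $\beta\ge1-\alpha$ the constant test $\alpha$ suffices. Otherwise rescale so that $\sigma^2\le\Gamma_{jj}\le1$, fix $\eps$, and let $D\to\infty$.

\medskip\noindent\textit{Step 1: estimating covariances.}
We carry out a run for each $\Delta\in\eps\sigma\mathbb Z\cap[0,\sigma D/2]$. Reserve $\lfloor n/D^2\rfloor$ observations. Divide them into one batch for each initialization and each round of each run, and one further batch for Step~3. There are at most $D^{14}$ batches, so each can contain $n_1\ge D^{108}$ pairs of observations.

Condition on the earlier batches, and suppose that the tolerances have held so far. For $u\in\{a_j^k,e_j:j\le N\}$ and a pair $Y,Y'$ in the current batch, put $W_u=u^\top(Y-Y')/\sqrt2$. Then
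\[
\E W_uW_v=\ip uv,\qquad\|W_u\|_{L_4}\le B:=3D^3.
\]
Clip these variables at $n_1^{1/4}$, and let $\hat G$ be their empirical second-moment matrix. It is positive semidefinite. Each entry has bias at most $2B^4/\sqrt{n_1}$. By Bernstein's inequality, its deviation from its mean is $O(B^2D/\sqrt{n_1})$ except with probability $2e^{-D^2}$. A union bound over entries and batches shows that, with probability $1-o(1)$, all errors are at most $\delta_0=D^{-40}$ for as long as the tolerances hold.

\medskip\noindent\textit{Step 2: the tolerances.}
Under $m=\Gamma a_j$, the vector $(z_l)$ is Gaussian with means $\ip{a_l}{a_j}-|a_l|^2/2$ and covariances $\ip{a_l}{a_{l'}}$. So $A_j$ and the coefficients $q_{jl}$ in \eqref{eq:q} are functions of the Gram matrix, and so is $A_0$. Compute the same functions from $\hat G$.

Apply \eqref{eq:interp} to $f=e^{-F}$ and to $f=e^{-F}\sum_l\pm\partial_lF$, with arbitrary signs. For these functions, the sums of the absolute first and second derivatives are at most $Ce^{-F}$. The first choice shows that $\log\E e^{-F}$ changes by $O(\delta_0)$ along the interpolation. The second then gives
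\[
|\hat A_j-A_j|=O(\delta_0),\qquad\sum_l|\hat q_{jl}-q_{jl}|=O(\delta_0),
\]
however small $A_j$ is.

For $y=a_j+sg_j$, the projection $\Pi_jy$ is an explicit linear combination of $y$ and $e_j$. Its coefficients depend on $|y|^2$, $\ip y{e_j}$ and $|e_j|^2$, which are estimated with error $O(\delta_0D^2)$. The only denominators are powers of $|e_j|\ge\sigma$ and of $\max(D^2,|y_\perp|^2)$. The plug-in update therefore has total coefficient error $O(\delta_0D^4)\le\delta$. The initialization is treated in the same way.

The coefficients of $u_j^k$ on the vectors $a_l^k,e_j$ have absolute sum $O(D/s)$. Thus $\hat G$ estimates $|u_j^k|^2$ with error $O(D^{-26})$, which is less than $\delta^2/4$. Let $d_j^k$ be the square root of this estimate plus $\delta/2$. By induction, with probability $1-o(1)$ all the computed sequences are runs. If a computation is undefined, the test accepts.

\medskip\noindent\textit{Step 3: the final statistic.}
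Keep the successful run with the smallest separation $\hat\Delta$. If there is none, take $h=1$ and $\mathcal U=\{De_j\}$. For $u\in\mathcal U$, let $\hat c_u$ be the median of $u^\top Y$ over the extra batch. By the inequalities of Chebyshev and Hoeffding, $\max_u|\hat c_u-u^\top\mu|\le4D$ with probability $1-o(1)$. Condition on the reserved data, and assume that this event and the one in Step~2 hold.

On the remaining $n_2$ observations, define
\[
\hat Z(u)=\sqrt{n_2}\,\hat c_u+\frac1{\sqrt{n_2}}\sum_i\operatorname{clip}(u^\top Y_i-\hat c_u),
\]
with clipping at $n_2^{1/4}$. Use the test \eqref{eq:cut}--\eqref{eq:h}, with $\hat Z(u)$ in place of $u^\top Z$ and with the estimates of $|a_j^k|^2$ from Step~1.

Put $m=\sqrt{n_2}\,\mu$. Since $\|u^\top Y_i-\hat c_u\|_{L_4}\le B$, the means and covariances of the $\hat Z(u)$ differ from those of the $u^\top Z$, $Z\sim\mathcal N(m,\Gamma)$, by $O(B^4n^{-1/4})=o(1)$. Bernstein's inequality gives
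\[
\mathbb P\Big\{\max_{u\in\mathcal U}|\hat Z(u)-u^\top m|\ge\sigma D^2/8\Big\}=o(1).
\]
Lemma~\ref{lem:lind} shows that the computed value of $h$ has expectation $\E_mh+o(1)$. By \eqref{eq:level}, the level is at most $\alpha+9\eps$ for large $D$.

\medskip\noindent\textit{Step 4: the power.}
Suppose that $\beta^*(\Gamma,\sqrt n\max_j\mu_j)\le\beta$. If \eqref{eq:adm} fails, the test rejects with probability $1-o(1)$. Otherwise $\max_jm_j\le\sigma D/4$, and so $\sqrt n\max_j\mu_j=\max_jm_j+o(1)$. Let $\Delta'$ be the largest grid point not exceeding $\max_jm_j$. By \eqref{eq:lip},
\[
\beta^*(\Gamma,\Delta')\le\beta+\eps+o(1).
\]
The run at $\Delta'$ succeeds by Proposition~\ref{prop:run}(i). Hence $\hat\Delta\le\max_jm_j$, and \eqref{eq:power} bounds the type~II error by $\beta+9\eps$ for large $D$.

Multiplying the test by $\alpha/(\alpha+9\eps)$ makes its level at most $\alpha$ and adds at most $9\eps/\alpha$ to the type~II error. All bounds are uniform in $\beta$ and in the law. Letting $\eps$ decrease sufficiently slowly with $D$ proves the theorem. \hfill$\square$

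\appsec{Proof of Theorem~\ref{thm:upper}}

Put $D=n^{1/130}$ and $N=p(p-1)$, so that $\log(N+1)\le D$ for large $n$. Constants may depend on $K$ and $\sigma$. Condition (A.1) and H\"older's inequality give $\|\tilde X_j^2\|_{L_2}\le K^2$, and hence $\|\tilde X_j^4\|_{L_4}\le K^7$.

Use $\lfloor n/D^2\rfloor$ observations to estimate each $\E X_j^2$ by the median $s_j^2$ of $\lceil9D\rceil$ group means. With probability $1-o(1)$, all the relative errors are $O(D^{-2})$. Condition on such values of the $s_j$. For $j\ne l$ define
\[
H_{jl}(x,y,z)=\frac{x_j^4y_l^2z_l^2-x_l^4y_j^2z_j^2}{s_j^4s_l^4}.
\]
At three independent observations its mean is $\lambda_{jl}(\kappa_j-\kappa_l)$, where
\[
\lambda_{jl}=\frac{(\E X_j^2\,\E X_l^2)^2}{s_j^4s_l^4}=1+O(D^{-2}).
\]

Let $\nu=\lceil D^3\rceil$, and split the other observations into $n'$ blocks of size $\nu+3$. Then $n'\ge D^{125}$ and $n'\nu=n\{1+O(D^{-2})\}$. In each block, let $\bar H$ be the average of $H$ over ordered triples of distinct observations among the first $\nu$. Let $H^\circ$ be $H$ evaluated at the last three observations, and let $\epsilon$ be an independent random sign. The block score is
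\[
Y=\sqrt\nu\,\bar H+D^{-3/2}\epsilon H^\circ\in\R^N.
\]
These scores are i.i.d. Their mean is exactly zero if $\Delta(P)=0$, and in general
\begin{equation}\label{eq:sep}
\sqrt{n'}\max_{j\ne l}\E Y_{jl}=\sqrt n\,\Delta(P)\{1+O(D^{-2})\}.
\end{equation}

\medskip\noindent\textit{Fourth moments.}
Apply (A.1) to each argument of $a^\top H$ in turn, interchanging norms by Minkowski's inequality. This gives $\|a^\top H\|_{L_4}\le K^3\|a^\top H\|_{L_2}$. The $U$-statistic $\bar H$ is an average of means of $\lfloor\nu/3\rfloor$ independent terms \citep{Hoe}, so
\[
\|a^\top(Y-\E Y)\|_{L_4}\le C\|a^\top H\|_{L_2}.
\]
The second term of $Y$ ensures that $\operatorname{var}(a^\top Y)\ge D^{-3}\|a^\top H\|_{L_2}^2$. The moment condition in \eqref{eq:class} therefore holds for large $n$. The coordinate variances are bounded above.

\medskip\noindent\textit{Large separation.}
Medians of $\lceil9D\rceil$ group means estimate all the numbers $\sqrt{n'}\,\E Y_{jl}$ within $O(\sqrt D)$, with probability $1-o(1)$. Reject if one of these estimates exceeds $D$. This has probability $o(1)$ when $\Delta(P)=0$, and probability $1-o(1)$ when $\sqrt n\,\Delta(P)>2D$. We may now assume $\sqrt n\,\Delta(P)\le2D$.

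\medskip\noindent\textit{Comparison with $\Gamma(P)$.}
The three centered one-variable projections of $H_{jl}$ add up to
\[
\lambda_{jl}\big\{\psi_j-\psi_l+2(\kappa_j-\kappa_l)(\tilde X_j^2+\tilde X_l^2-2)\big\}.
\]
The other terms in the Hoeffding decomposition of $\sqrt\nu\,(\bar H_{jl}-\E\bar H_{jl})$ have $L_2$ norm $O(\nu^{-1/2})$. For centered $f\in L_2(P)$, let $Tf$ be $\nu^{-1/2}$ times the sum of $f$ over the first $\nu$ observations of a block. Then $T$ is an isometry, and
\[
\max_{j\ne l}\|T(\psi_j-\psi_l)-(Y_{jl}-\E Y_{jl})\|_{L_2}=O(D^{-3/2}).
\]
By (A.2), the coordinate variances of $Y$ are bounded below. Lemma~\ref{lem:stable}, \eqref{eq:lip} and \eqref{eq:sep} give
\[
\beta^*\big(\operatorname{cov}(Y),\sqrt{n'}\max_{j\ne l}\E Y_{jl}\big)\le\beta^*\big(\Gamma(P),\sqrt n\,\Delta(P)\big)+\eta_n',
\]
where $\eta_n'\to0$ is deterministic and does not depend on $P$.

Apply Theorem~\ref{thm:means} to the block scores with target $\beta+\eta_n'$, and reject if either that test or the preliminary one rejects. The two errors are at most $\alpha+o(1)$ and $\beta+o(1)$, uniformly. Multiplication by a deterministic factor $1-o(1)$ makes the level at most $\alpha$. \hfill$\square$

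\appsec{Proof of Theorem~\ref{thm:local}}

Again let $D=n^{1/130}$.

\medskip\noindent\textit{Proof of (i).}
By \eqref{eq:bonf} we may assume $\Delta\le D^{3/4}/2$. Let $\kappa$ be the common kurtosis under $P_0$. For an ordered pair $u=(j,l)$ put
\[
W_u=\psi_j-\psi_l,\qquad
W_u'=\big(W_u,\ D^{-3/2}(\tilde X_j^4-\tilde X_l^4),\ D^{-3/2}(\tilde X_j^2-\tilde X_l^2)\big)\in L_2(P_0)^3.
\]
The Gram matrix $\Gamma'$ of the $W_u'$ dominates $\Gamma(P_0)$. Apply Lemma~\ref{lem:lfp} to $\Gamma'$ at separation $\Delta+D^{-1/4}$, and let $f_u$ be the first component of the $u$th drift. It is a linear combination of the contrasts $W_v$, so it has mean zero. The whole drift has norm at most $2D$. Its second and third components therefore bound the $L_2$ norms of the quartic and quadratic parts of $f_u$ by $O(D^{5/2})$. Using (A.1), we obtain for large $n$
\[
\|f_u\|_{L_2}\le2D,\qquad\|f_u\|_{L_4}\le D^3,\qquad\E_{P_0}f_uW_u\ge\Delta+D^{-1/4}-O(D^{-1/2}).
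\]
Discarding components of a Gaussian observation cannot make testing easier. Hence, in the Gaussian experiment with drifts $f_u$, every level-$\alpha$ test has maximal type~II error at least $\beta^*(\Gamma(P_0),\Delta)-o(1)$.

Clip $f_u$ at $n^{1/4}$ and subtract the mean, obtaining $\tilde f_u$. Then $\|f_u-\tilde f_u\|_{L_2}\le D^6n^{-1/4}$. Define
\[
dP_u=(1+n^{-1/2}\tilde f_u)\,dP_0.
\]
The moments of $\tilde X_j^2$ and $\tilde X_j^4$ change by $O(D/\sqrt n)$. A Taylor expansion gives, uniformly in $j$ and $u$,
\[
\kappa_j(P_u)=\kappa+n^{-1/2}\E_{P_0}\tilde f_u\psi_j+O(D^2/n).
\]
Thus $P_u\in\mathcal A_n(P_0,\Delta)$ for large $n$.

The log-likelihood ratio of the sample under $P_u$ is a sum of $n$ copies of $V_u=\log(1+n^{-1/2}\tilde f_u)$. Under $P_0$, uniformly in $u,v$,
\[
n\E V_u=-\tfrac12\E f_u^2+o(1),\qquad n\operatorname{cov}(V_u,V_v)=\E f_uf_v+o(1),\qquad\|V_u\|_{L_4}=O(D^3/\sqrt n).
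\]
For prior weights $(w_0,(w_u))$, the Bayes error in either experiment is the null expectation of $\min(w_0,\sum_uw_ue^{z_u})$, where the $z_u$ are the log-likelihood ratios. It is zero if $w_0\in\{0,1\}$. Otherwise the integrand is within $\eps$ of
\[
w_0\Psi\Big(\sum_uw_ue^{z_u}/w_0\Big),
\]
with $\Psi$ as in Appendix~A. This function is regular, with a constant depending only on $\eps$. By Lemma~\ref{lem:lind}, the Bayes errors of the two experiments differ by $o(1)$, uniformly over priors.

Suppose that a sample test has level $\alpha$ at $P_0$ and type~II error at most $\beta'$ at every $P_u$. Then every Gaussian Bayes error is at most $w_0\alpha+(1-w_0)\beta'+o(1)$. The minimax theorem, applied to the convex set of error vectors in $[0,1]^{N+1}$, gives a Gaussian test with errors at most $\alpha+o(1)$ and $\beta'+o(1)$. Rescaling it to level $\alpha$ shows that $\beta'\ge\beta^*(\Gamma(P_0),\Delta)-o(1)$.

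\medskip\noindent\textit{Proof of (ii).}
Let $|dP/dP_0-1|\le n^{-1/5}$. The map
\[
Tf=(1+n^{-1/5})^{-1/2}(f-\E_Pf)
\]
is a contraction from $L_2(P_0)$ to $L_2(P)$. The second and fourth marginal moments under $P$ and $P_0$ agree up to factors $1+O(n^{-1/5})$. So $T$ maps each influence contrast under $P_0$ to within $O(n^{-1/5})=o(1/D)$ of the corresponding contrast under $P$. For large $n$ we have $P\in\mathcal C(2K,\sigma/2)$, and Lemma~\ref{lem:stable} gives
\[
\beta^*(\Gamma(P),\rho(P_0))\le\beta+\eta_n''
\]
for a deterministic $\eta_n''\to0$. Theorem~\ref{thm:upper} for this larger class, with target $\beta+\eta_n''$, gives the upper bound. Part (i) gives the matching lower bound. \hfill$\square$

\appsec{Proofs of Lemma~\ref{lem:ell} and Propositions~\ref{prop:rate} and~\ref{prop:range}}

\subsection*{Proof of Lemma~\ref{lem:ell}}

Let $G\sim\mathcal N(0,I_p)$, and let $Q$ be a homogeneous polynomial of degree $k\le4$. Gaussian hypercontractivity gives $\|Q(G)\|_{L_4}\le9\|Q(G)\|_{L_2}$. The length and direction of $G$ are independent, so the same inequality holds for $Q(U)$. Also $\|\xi^k\|_{L_4}\le B^{1/4}\|\xi^k\|_{L_2}$ for $k=2,4$. This proves (A.1).

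Put $\tau_k=\E\xi^{2k}/\E\|G\|^{2k}$. Isserlis' formula gives, as in \citet[Theorem~2.1]{WYDG},
\[
\operatorname{cov}(\psi_j,\psi_l)=24\tau_4r_{jl}^4+\omega r_{jl}^2+\text{const},\qquad\omega=72(\tau_4-2\tau_2\tau_3+\tau_2^3).
\]
Let $\Gamma^{(k)}$ be the covariance matrix of the pairwise contrasts of $\mathcal N(0,R^{\odot k})$. Then
\begin{equation}\label{eq:gamma}
\Gamma(P)=24\tau_4\Gamma^{(4)}+\omega\Gamma^{(2)}.
\end{equation}
With $V=\xi^2/p$, we have $\tau_k=\E V^k+O(1/p)$ for $k\le4$. Hence $\tau_4\ge1-O(1/p)$, and
\[
\omega=72\,\E\{V^2(V-\E V^2)^2\}+O(1/p)\ge-O(1/p).
\]
The diagonal entries of \eqref{eq:gamma} are therefore at least $48(1-r_0^4)-O(1/p)$. This proves (A.2). \hfill$\square$

\subsection*{Proof of Proposition~\ref{prop:rate}}

The contrast variances are bounded in terms of $B$, so the union bound proves both upper bounds.

For the lower bound, it suffices to show that $\beta^*(\Gamma^{(4)},\Delta)\to1-\alpha$ at $\Delta=c(1-r_0)^4\sqrt{\log p}$, uniformly in $R$. Indeed, if $\omega\ge0$, then $\Gamma(P_0)$ dominates $\Gamma^{(4)}$ for large $p$. If $\omega<0$, the same is true of $\Gamma(P_0)+|\omega|\Gamma^{(2)}$. The added noise has standard deviations $O(p^{-1/2})$, so Lemma~\ref{lem:stable} with $D=2\log p$ shows that it changes $\beta^*$ by $o(1)$.

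From now on, norms and inner products are Euclidean. Write $r_{jl}=\ip{v_j}{v_l}$ with unit vectors $v_j$, so that $\Gamma^{(4)}$ is the Gram matrix of the tensors $v_j^{\otimes4}-v_l^{\otimes4}$. We choose a prior under which the centered vectors are nearly orthogonal. The choice trades entropy for decorrelation, as in the measure decompositions of \citet{Eld}, and uses the duality between entropy and sub-Gaussian bounds of \citet{BG}.

Let $\Lambda=(\log p)/8$. For a probability vector $\pi$, write $\bar v_\pi=\sum_j\pi_jv_j$. Choose $\pi$ to maximize
\[
-\sum_j\pi_j\log\pi_j+\Lambda\|\bar v_\pi\|^2.
\]
The first-order condition is $\pi_j\propto\exp(2\Lambda\ip{\bar v_\pi}{v_j})$, so $\max_j\pi_j\le e^{4\Lambda}/p=p^{-1/2}$. Substituting this formula into the optimality inequality gives
\[
\mathrm{KL}(\pi'\,\|\,\pi)\ge\Lambda\|\bar v_{\pi'}-\bar v_\pi\|^2\qquad\text{for every }\pi'.
\]
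Put $y_j=v_j-\bar v_\pi$, and let $J,J'$ be independent with law $\pi$. By the Gibbs variational formula, for every vector $x$,
\begin{equation}\label{eq:subg}
\log\E e^{\ip x{y_J}}=\sup_{\pi'}\big\{\ip x{\bar v_{\pi'}-\bar v_\pi}-\mathrm{KL}(\pi'\,\|\,\pi)\big\}\le\frac{\|x\|^2}{4\Lambda}.
\end{equation}
Since $\|y_j\|\le2$, the overlap $S=\ip{y_J}{y_{J'}}$ satisfies $|S|\le4$ and $\mathbb P(|S|>t)\le2e^{-\Lambda t^2/4}$.

Take the random drift $\theta_J=\lambda y_J^{\otimes4}$, with $\lambda^2=\Lambda/128$. The chi-square divergence of the resulting Gaussian mixture from the null is
\[
\E e^{\lambda^2S^4}-1\le\lambda^2\,\E\big(S^4e^{\Lambda S^2/8}\big)=O(1/\Lambda)\to0.
\]
For every $j$ and large $p$,
\[
\ip{y_j}{v_j}\ge(1-\pi_j)(1-r_0)\ge(1-r_0)/2.
\]
By \eqref{eq:subg}, $|\ip{y_J}{v_1}|\le(1-r_0)/4$ with probability tending to one. On that event,
\[
\ip{\theta_J}{v_J^{\otimes4}-v_1^{\otimes4}}\ge\lambda(1-r_0)^4/20.
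\]
Conditioning the prior on the event changes the mixture by $o(1)$ in total variation. Every level-$\alpha$ test thus has average power at most $\alpha+o(1)$ under a prior supported on the alternative. \hfill$\square$

\subsection*{Proof of Proposition~\ref{prop:range}}

Let $d=\lceil(\log p)^{3/2}\rceil$. Choose unit vectors $y_3,\dots,y_p\in\R^d$ whose largest absolute pairwise inner product tends to zero. Independent uniform vectors have this property with high probability. Let $v_0,v_1,v_2$ be orthonormal and orthogonal to $\R^d$, and put
\[
v_j=\sqrt r\,v_0+\sqrt{1-r}\,y_j,\qquad j\ge3.
\]
Let $P_0$ be the centered Gaussian law whose covariance is the Gram matrix of $v_1,\dots,v_p$. By \eqref{eq:gamma}, its benchmark experiment consists of the contrasts of
\[
Z_j=\sqrt{24}\,\ip{\theta+G}{v_j^{\otimes4}},
\]
where $G$ is standard Gaussian in the tensor space. As noted before Lemma~\ref{lem:stable}, a test based on $\theta+G$ gives an upper bound on $\beta^*$.

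Let $\mathcal V$ be spanned by $v_0^{\otimes4}$, $v_1^{\otimes4}$, $v_2^{\otimes4}$ and the symmetrizations of $v_0^{\otimes3}\otimes y$, $y\in\R^d$. It has dimension $d+3$. The component of $v_j^{\otimes4}$ orthogonal to $\mathcal V$ is zero for $j\le2$ and has norm $\sigma_2$ for $j\ge3$.

Since $d^{1/4}=o((\log p)^{2/5})$, a chi-square test on $\mathcal V$ has vanishing errors whenever the projection of $\theta$ on $\mathcal V$ has norm at least $(\log p)^{2/5}$. Otherwise, that projection contributes $o(\sqrt{\log p})$ to every $\E Z_j$. A mean range of at least $\Delta$ then forces the orthogonal part of some $Z_j$ to have absolute mean at least $\Delta/2-o(\sqrt{\log p})$. These parts have variance at most $24\sigma_2^2$. A maximum test on them has vanishing errors if $\Delta\ge(1+\eta)\sigma_2\sqrt{192\log p}$, for any fixed $\eta>0$. Combining the two tests proves the bound on $\rho(P_0)$.

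For the range test, take $\Delta=(1-\eta)\sigma_1\sqrt{192\log p}$. Let $Z_1$ and $Z_2$ have means $\Delta/2$ and $-\Delta/2$, and let all other means be zero. For $j\ge3$,
\[
Z_j=\sqrt{24}\,(r^2\zeta_0+\sigma_1\zeta_j),
\]
where the $\zeta_j$ are standard normal and their pairwise correlations tend to zero uniformly. By Slepian's inequality, both $\max_{j\ge3}Z_j$ and $-\min_{j\ge3}Z_j$ are at least $\{1-o_{\mathbb P}(1)\}\sigma_1\sqrt{48\log p}$. So with probability tending to one, the range is determined by the coordinates $j\ge3$, both under this alternative and under the null. These coordinates have the same law in the two cases, and the power is at most $\alpha+o(1)$. \hfill$\square$

\end{document}
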